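# Sharp asymptotic minimax error for the proportion of true null hypotheses in Poisson counts with separated effects, with finite-sample FDR control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ independent pairs of Poisson counts with unknown means, each pair being tested for equality of its means by the Binomial test. Estimators of the proportion of true null hypotheses ($\pi_0$) that are conservative given the row totals have a worst-case bias that does not vanish. An unconditional estimator removes this bias. If all non-null effects are at least $\delta$ on the square-root scale, the minimax mean absolute error is $(4+o(1))e^{-\delta\sqrt{\log m}}$, and among conservative estimators it is $(8+o(1))e^{-\delta\sqrt{\log m}}$. The new estimator attains the second value for every fixed $\delta$ without knowing $\delta$. With this estimator plugged in, and with $p$-values equal to one never rejected, the adaptive Benjamini-Hochberg procedure controls the FDR for every $m\ge3$ and all values of the means. So does an adaptive version of Heyse's procedure that estimates the number of true nulls at each total. The safety margins vanish asymptotically but are large for realistic $m$.

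**Keywords**: Multiple hypotheses testing, Binomial test, Fisher's exact test, Poisson mixtures, minimax risk.

**MSC 2010:** 62F03, 62C20, 62J15.

## 1 Introduction

The procedure of Benjamini and Hochberg (1995) (henceforth BH) leaves part of its false discovery rate (FDR) level unused on count data. It treats every hypothesis as a possible null, and it treats discrete $p$-values as uniform. Heyse (2011) addressed the second loss by using the actual null distributions (henceforth BHH). His procedure can exceed its level. Döhler et al. (2018) gave valid modifications, and Barber and Samworth (2025) bounded its inflation under independence by the factor $1.93$.

The first loss is addressed by estimating $\pi_0$ (Storey 2002, Storey et al. 2004, Benjamini et al. 2006). Chen et al. (2018) adapted Storey's estimator to discrete supports. Biswas and Chattopadhyay (2020) modified that proposal in order to obtain FDR control, and asked about the resulting bias, a data-driven choice of the tuning parameters, and adaptive BHH. Meah and Döhler (2023) proved plug-in FDR control for a large class of discrete estimators and removed the bias contributed by the true nulls. Gao and Roquain (2026) obtained optimal Storey-type estimators when the non-null $p$-value distributions are arbitrary.

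In all these works the bias contributed by the false nulls remains. It matters for low counts, where a false null often produces a large $p$-value. We ask whether $\pi_0$ itself can be recovered from such data, how accurately, and whether FDR control survives. For independent Poisson counts with equal exposures in the two groups, the answers are as follows.

1. An estimator that is conservative given the row totals has a non-vanishing worst-case bias, even for separated effects (Proposition 1).
2. An explicit unconditional estimator is consistent under every distribution of the means. For effects separated from zero we find the minimax error with its constant. The estimator is asymptotically minimax among conservative estimators, simultaneously for all fixed separations (Theorems 1 and 2).
3. The adaptive BH procedure with this estimator controls the FDR in finite samples, with no separation assumption (Theorem 3). The same is true of a procedure that approximates BHH computed from the true nulls only (Theorem 4).

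The closest work on estimation is the Fourier method of Jin (2008) for normal means, whose rates over smoothness classes are in Cai and Jin (2010). Chen (2019) extended it to one-parameter families, including the Poisson, with a specified null value. Here every null carries its own unknown and unbounded nuisance mean. Chebyshev approximation and matching priors were used for Poisson mixtures with a gap by Wu and Yang (2019). Ali (2026) studies ratio-type latent proportions in bivariate Poisson mixtures.

Section 2 gives the notation and the limitation of conditional estimators. Section 3 constructs the estimator and proves its optimality. Section 4 treats FDR control, and Section 5 discusses the scope of the results.

## 2 Background

Let $m\ge3$, $\ell=\log m$ and $\mathcal I=\{1,\dots,m\}$. Row $i$ of the data consists of $X_i\sim\text{Poisson}(\lambda_i)$ and $Y_i\sim\text{Poisson}(\mu_i)$. All $2m$ counts are independent, and the means are fixed, unknown and non-negative. The $i$-th null hypothesis is $\lambda_i=\mu_i$. Let $\mathcal T$ and $\mathcal F$ index the true and false nulls, and put $m_0=|\mathcal T|$ and $\pi_0=m_0/m$. Results for fixed means apply to the empirical Bayes model by conditioning on the means.

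We measure the effect in row $i$ by
$$d_i=|\sqrt{2\lambda_i}-\sqrt{2\mu_i}|.$$
For large means this is the size of the shift in the $z$-score $\sqrt{2X_i}-\sqrt{2Y_i}$. Let $\omega(\delta)=\#\{i:0<d_i<\delta\}/m$ be the fraction of weak effects. Arbitrarily weak effects cannot be distinguished from nulls, so for minimax statements we use
$$\Theta_m(\delta,\pi_*)=\{(\lambda_i,\mu_i)_{i\in\mathcal I}:\ \omega(\delta)=0,\ \pi_0\ge\pi_*\},\qquad \delta>0,\quad 0\le\pi_*<1.$$
No upper bound is placed on the means.

Let $c_i=X_i+Y_i$. The two-sided Binomial test (BT) has $p$-value
$$p_i=\min\{1,\ 2P[\text{Binomial}(c_i,1/2)\le\min(X_i,Y_i)]\}.$$
Its null distribution function given $c_i=c$ is denoted by $F_c$, and $F_c(t)\le t$.

For a non-decreasing function $U\ge0$ on $[0,1)$, the *step-up rule based on $U$* at level $\alpha$ is defined as follows. Let $R$ be the largest $k\ge0$ such that at least $k$ rows satisfy $p_i<1$ and $U(p_i)\le\alpha k$. Reject the $R$ rows that satisfy this with $k=R$. Throughout, a $p$-value equal to one is never rejected.

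The choice $U(t)=mt$ gives BH, and $U(t)=m\hat\pi_0t$ gives adaptive BH (henceforth ABH). The choice $U=\sum_{i\in\mathcal I}F_{c_i}$ gives BHH in the form studied by Döhler et al. (2018). An oracle who knew $\mathcal T$ would use
$$V(t)=\sum_{i\in\mathcal T}F_{c_i}(t),$$
the expected number of false rejections at threshold $t$ given the totals.

Storey's estimator, those of Chen et al. (2018) and Biswas and Chattopadhyay (2020), and the additive estimators of Meah and Döhler (2023) are built from non-negative row scores with conditional null mean at least one. Before truncation at one they therefore satisfy, with $\eta=0$,
$$E[\hat\pi_0\mid c_1,\dots,c_m]\ge\pi_0-\eta\quad\text{for all values of the means.}\tag{1}$$
By a classical moment argument, this property already forces a bias.

**Proposition 1**: Fix $\delta>0$ and $\pi_*\in[0,1)$. There is $b>0$ such that, for all large $m$, every non-negative estimator satisfying (1) has bias at least $b-\eta$ somewhere in $\Theta_m(\delta,\pi_*)$.

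**Proof of Proposition 1**: Let $(\lambda_i,\mu_i)=2\delta^2(1+\theta_i,1-\theta_i)$. Then $c_i\sim\text{Poisson}(4\delta^2)$, and $d_i\ge2\delta\theta_i$ for $\theta_i\in[0,1]$. Set $\theta_i=0$ in $\lceil\pi_*m\rceil$ rows. In the other rows draw $\theta_i$ independently from the uniform law $\nu$ on $[1/2,1]$.

Let $K_c$ be the polynomial of degree at most $c$ with $\int qK_c\,d\nu=q(0)$ for all polynomials $q$ of degree at most $c$. Put $b_c=1/\max_{[1/2,1]}|K_c|>0$. Let $\nu_c$ be the measure $(1-b_cK_c)\nu$ together with an atom of mass $b_c$ at zero. It is a probability measure with the same first $c$ moments as $\nu$.

Given $c_i$, the probabilities of $X_i$ are polynomials of degree at most $c_i$ in $\theta_i$. Replacing $\nu$ by $\nu_{c_i}$ therefore leaves the conditional law of the data unchanged, while row $i$ becomes null with probability $b_{c_i}$. Apply (1) after this replacement and average over the totals. The average bias before the replacement is then at least $(1-\lceil\pi_*m\rceil/m)E[b_{c_1}]-\eta$. $\square$

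We shall use a score whose conditional mean under an alternative may be negative, and which is only required to be non-negative on average over the total. All rows enter the estimator, including those with total $0$ or $1$, which are usually discarded.

## 3 Method of estimation

We first construct a function of $(\lambda,\mu)$ that equals one on the null set and is small away from it. Put
$$u=\sqrt{2\lambda}-\sqrt{2\mu},\qquad v=\sqrt{2\lambda}+\sqrt{2\mu}.$$
For tuning parameters $\delta>0$, $\tau>0$ and an integer $J\ge2$, define
$$a_k=\tau\sin\frac{k\pi}{2J},\qquad f_k(z)=\frac{\cos\big(a_k\sqrt{z^2-\delta^2}\big)}{\cosh(a_k\delta)},\qquad 0\le k\le J-1.$$
Each $f_k$ is even and entire, $f_k(0)=1$, and $f_0\equiv1$. These are the limiting Chebyshev windows of van der Maas (1954). We combine them by a telescoping sum of the kind used for sparse grids (Smolyak 1963):
$$g=\sum_{\substack{k+l=J-1\\ k,l\ge0}}f_k(u)f_l(v)-\sum_{\substack{k+l=J\\ k,l\ge1}}f_k(u)f_l(v).\tag{2}$$
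Let $\varepsilon$ be the sum of $1/\{\cosh(a_k\delta)\cosh(a_l\delta)\}$ over all pairs $(k,l)$ in (2). Call $(\delta,\tau,J)$ *admissible* if $\varepsilon\le3/\cosh(a_{J-1}\delta)$, and put
$$G=\frac{g+\varepsilon}{1+\varepsilon}.$$
For complex $\lambda,\mu$ define $\rho\ge0$ by
$$\rho^2=2(|\lambda|-\operatorname{Re}\lambda)+2(|\mu|-\operatorname{Re}\mu)=(\operatorname{Im}u)^2+(\operatorname{Im}v)^2.$$

**Lemma 1**: $G$ is a symmetric entire function of $(\lambda,\mu)$, and
$$|G|\le2\varepsilon\exp\big(\tau\sqrt{\rho^2+2\delta^2}\big).\tag{3}$$
For $\lambda,\mu\ge0$ and admissible tuning parameters, $0\le G\le3$. Moreover $G=1$ if $\lambda=\mu$, and $G\le2\varepsilon$ if $|u|\ge\delta$.

**Proof of Lemma 1**: The function $g$ is even in $u$, even in $v$, and symmetric in $(u,v)$. It is therefore even in each of $\sqrt\lambda$ and $\sqrt\mu$, so it is entire in $(\lambda,\mu)$. Exchanging $\lambda$ and $\mu$ only changes the sign of $u$.

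The identity $2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z$ gives $(\operatorname{Im}\sqrt{z^2-\delta^2})^2\le(\operatorname{Im}z)^2+\delta^2$. Every pair in (2) has $a_k^2+a_l^2\le\tau^2$. The bound $|\cos z|\le e^{|\operatorname{Im}z|}$ and the Cauchy-Schwarz inequality now give (3).

Let $\lambda,\mu\ge0$, so that $|u|\le v$. If $u=0$, the sum (2) telescopes to $f_0(v)=1$. For the bounds we distinguish three cases.

If $|u|\ge\delta$, all the cosines are bounded by one, so $|g|\le\varepsilon\le3$.

If $|u|<\delta\le v$, separate the two terms $f_{J-1}(u)$ and $f_{J-1}(v)$ from (2). The absolute values of the other terms sum to at most
$$\cosh\big(a_{J-1}\sqrt{\delta^2-u^2}\big)\Big\{\varepsilon-\frac2{\cosh(a_{J-1}\delta)}\Big\}\le f_{J-1}(u)\le 1.$$
Hence $-\varepsilon\le f_{J-1}(v)\le g\le3$.

If $v<\delta$, all $f_k(u)$ and $f_k(v)$ lie in $[0,1]$. Also $f_k(v)$ is non-increasing in $k$, since $x\tanh(ax)$ increases with $x\ge0$. Thus
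$$g=\sum_{l=0}^{J-2}f_{J-1-l}(u)\{f_l(v)-f_{l+1}(v)\}+f_{J-1}(v)$$
is a convex combination of numbers in $[0,1]$. $\square$

The next lemma turns $G$ into a bounded score. It uses the Cauchy estimate familiar from analytic de-Poissonization (Jacquet and Szpankowski 1998).

**Lemma 2**: Let $\Phi$ be entire on $\mathbb C^2$ with $|\Phi|\le M\exp(\tau\sqrt{\rho^2+2\delta^2})$. Define its *score* by
$$\psi(x,y)=\partial_\lambda^x\partial_\mu^y\big[e^{\lambda+\mu}\Phi(\lambda,\mu)\big]_{\lambda=\mu=0}.$$
Then $E[\psi(X_i,Y_i)]=\Phi(\lambda_i,\mu_i)$ and
$$\sup_{x,y}|\psi(x,y)|\le5M(1+\tau^2)e^{\tau^2/2+\delta^2}.$$

**Proof of Lemma 2**: The first claim is the Taylor expansion of $e^{\lambda+\mu}\Phi$. With $\kappa=1/(1+\tau^2)$, the AM-GM inequality gives
$$\tau\sqrt{\rho^2+2\delta^2}\le\frac{1+\tau^2}2+\delta^2+(1-\kappa)\frac{\rho^2}2.$$
Cauchy's formula on $|\lambda|=x$, $|\mu|=y$ therefore yields $|\psi(x,y)|\le Me^{(1+\tau^2)/2+\delta^2}I_xI_y$. Here $I_0=1$, and for $x\ge1$,
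$$I_x=\frac{x!\,e^x}{2\pi x^x}\int_{-\pi}^{\pi}e^{-\kappa x(1-\cos\theta)}d\theta\le\frac{e\sqrt x}{2\pi}\int_{\mathbb R}e^{-2\kappa x\theta^2/\pi^2}d\theta=\sqrt{\frac{\pi e^2}{8\kappa}}\le\sqrt{\frac3\kappa}.$$
Finally $3\sqrt e<5$. $\square$

FDR control will require a safety factor. Put $\zeta=m^{-1/10}$ and $K=\lceil m^{1/5}\rceil$. Let $D\in\{0,\dots,K\}$ be the distance from $\#\{i:X_i>Y_i\}$ to the nearest multiple of $2K$. For $\gamma>0$ define $\Gamma(\gamma)=C(\gamma)e^{\gamma D}$, where
$$C(\gamma)=e^\gamma\left\{(1+\gamma)\Big(1+\frac1{\zeta m}\Big)+\frac{5\log(m+1)}{\zeta}\Big(\frac1K+\frac4{\sqrt m}\Big)+\frac{1+\ell}{\gamma\zeta m}\right\}.\tag{4}$$
For every data set, $\Gamma(\gamma)\ge1$ and $\Gamma(m^{-3/10})=1+O(m^{-1/10}\ell)$.

### Algorithm 1

- Put $n=\lceil\ell^{5/4}\rceil$ and $J=1+\lceil\ell^{1/3}\rceil$. For $1\le j\le n$ put $\delta_j=j/\ell$ and $\tau_j^2=\ell-2\delta_j^2-4\log\ell$. Let $\mathcal J$ contain those $j$ for which $\tau_j^2>0$ and $(\delta_j,\tau_j,J)$ is admissible.
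- For $j\in\mathcal J$ form $\varepsilon_j$, $G_j$ and the score $\psi_j$ of $G_j$. By Lemmas 1 and 2,
$$|\psi_j|\le B_j:=10\,\varepsilon_j(1+\tau_j^2)e^{\tau_j^2/2+\delta_j^2}.$$
- Compute the trial estimators
$$\beta_j=\frac1m\sum_{i\in\mathcal I}\psi_j(X_i,Y_i)+B_j\sqrt{\frac{2\log(nm)}m}.$$
- Put $\tilde\pi_0=\max\{\zeta,\min(1,\min_{j\in\mathcal J}\beta_j)\}$ and $\gamma=\max\{m^{-3/10},\ 2\max_jB_j/(\zeta m)\}$. The final estimator is
$$\hat\pi_0^U=\Gamma(\gamma)\,\tilde\pi_0.$$

An empty minimum is $\infty$ and an empty maximum is $0$. The estimator uses no external randomization and does not depend on $\alpha$.

### 3.1 Bias of the estimator

**Theorem 1**: For every $m\ge3$ and all means, $P(\tilde\pi_0\ge\pi_0)\ge1-1/m$. For each fixed $\delta>0$, with probability at least $1-2/m$,
$$0\le\hat\pi_0^U-\pi_0\le3\,\omega(\delta)+\{8(1-\pi_0)+o(1)\}\,e^{-\delta\sqrt\ell},\tag{5}$$
where the $o(1)$ term is deterministic and does not depend on the means. If the pairs $(\lambda_i,\mu_i)$ are drawn independently from any fixed distribution, then $\hat\pi_0^U\to P(\lambda_1=\mu_1)$ in probability.

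**Proof of Theorem 1**: By Lemma 1, $m^{-1}\sum_iG_j(\lambda_i,\mu_i)\ge\pi_0$. By Hoeffding's inequality, the average in $\beta_j$ falls below its mean by more than the added margin with probability at most $1/(nm)$. The same holds for upward deviations. A union bound gives the first claim. It also shows that, with probability at least $1-2/m$, for all $j\in\mathcal J$,
$$0\le\beta_j-\pi_0\le3\,\omega(\delta_j)+2\varepsilon_j(1-\pi_0)+2B_j\sqrt{2\log(nm)/m}.\tag{6}$$
Since $e^{\tau_j^2/2+\delta_j^2}=\sqrt m/\ell^2$, the last term is $O(\varepsilon_j/\sqrt\ell)$.

We next evaluate $\varepsilon$ when $\tau\sim\sqrt\ell$, $J$ is as in Algorithm 1, and $\delta$ stays in a compact subset of $(0,\infty)$. Write $\phi=\pi/(2J)$. The two terms with $k=0$ or $l=0$ each equal $1/\cosh(\delta\tau\cos\phi)$, and $\tau(1-\cos\phi)=O(\ell^{-1/6})$. There are fewer than $2J$ other terms. By concavity of the sine, each of them has
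$$a_k+a_l\ge\tau(\sin\phi+\cos2\phi),$$
which exceeds $\tau$ by an amount of order $\ell^{1/6}$. Hence
$$\varepsilon=(4+o(1))\,e^{-\delta\tau},\tag{7}$$
and the triple is admissible for large $m$.

Apply (6) with the largest $\delta_j\le\delta$. Then $\delta_j\tau_j=\delta\sqrt\ell+o(1)$ and $\omega(\delta_j)\le\omega(\delta)$. Since $\varepsilon_j\le3$ on $\mathcal J$, we have $\max_jB_j=O(\sqrt m)$, so $\gamma=m^{-3/10}$ for large $m$. The floor $\zeta$ and the factor $\Gamma$ thus add only $O(m^{-1/10}\ell)=o(e^{-\delta\sqrt\ell})$. This proves (5).

For independent draws of the means, $\pi_0\to P(\lambda_1=\mu_1)$ and $\omega(\delta)\to P(0<d_1<\delta)$. The last probability tends to zero with $\delta$. $\square$

### 3.2 Optimality of the estimator

Call a sequence of estimators *conservative* if $P(\hat\pi_0\ge\pi_0)\to1$ uniformly on $\Theta_m(\delta,\pi_*)$.

**Theorem 2**: Fix $\delta>0$ and $\pi_*\in[0,1)$. As $m\to\infty$,
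$$\inf_{\hat\pi_0}\ \sup_{\Theta_m(\delta,\pi_*)}E|\hat\pi_0-\pi_0|=(4+o(1))(1-\pi_*)\,e^{-\delta\sqrt{\log m}}.$$
Every conservative sequence has maximal risk at least $(8-o(1))(1-\pi_*)e^{-\delta\sqrt{\log m}}$. The estimator $\hat\pi_0^U$, which depends on neither $\delta$ nor $\pi_*$, is conservative and attains this bound.

**Proof of Theorem 2**: Put $\Delta=8(1-\pi_*)e^{-\delta\sqrt\ell}$. The estimator $\hat\pi_0^U$ is at most $2$ for large $m$. By (5), its maximal risk is at most $(1+o(1))\Delta$, and that of $\hat\pi_0^U-\Delta/2$ is at most $(1+o(1))\Delta/2$. For the lower bounds we construct two indistinguishable priors whose null proportions differ by about $\Delta$.

*Step 1: an interpolation inequality.* Let $\tau^2=\ell+2\log\ell$, with $m$ so large that $\tau\ge2\delta$. For $k\in\mathbb Z$ put
$$u_k=\sqrt{\delta^2+(k\pi/\tau)^2},\qquad w_k=\frac{\delta\tanh(\delta\tau)}{\tau u_k^2},\qquad\varepsilon_0=\frac1{\cosh(\delta\tau)}.$$
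The partial fraction expansions of $\coth$ and $1/\sinh$ give $\sum_kw_k=1$ and $\sum_k(-1)^kw_k=\varepsilon_0$.

Let $\Phi$ be even, entire and bounded on horizontal strips. Consider
$$\frac{\delta\tanh(\delta\tau)\,\Phi(\sqrt{\delta^2+z^2})}{(\delta^2+z^2)\sin(\tau z)}.$$
Its residue at $k\pi/\tau$ is $(-1)^kw_k\Phi(u_k)$, and its residues at $\pm i\delta$ sum to $-\varepsilon_0\Phi(0)$.

Integrate it over the rectangles with sides $\operatorname{Im}z=\pm\tau$ and $\operatorname{Re}z=\pm(k+\frac12)\pi/\tau$. Since $|\operatorname{Im}\sqrt{\delta^2+z^2}|\le|\operatorname{Im}z|$, the numerator is bounded, and the contribution of the vertical sides vanishes as $k\to\infty$. On the horizontal sides, $|\sin\tau z|\ge\sinh\tau^2$ and $|\delta^2+z^2|\ge\frac34|z|^2$. Therefore
$$\Big|\sum_k(-1)^kw_k\Phi(u_k)-\varepsilon_0\Phi(0)\Big|\le2e^{-\tau^2}\int|\Phi|\,d\nu,\tag{8}$$
where $\nu$ is a probability measure on $\{|\operatorname{Im}u|\le\tau\}$ that does not depend on $\Phi$.

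*Step 2: two mixtures.* Let $P_{u,v}(x,y)$ be the probability function of a Poisson pair whose means are $(v+u)^2/8$ and $(v-u)^2/8$, in random order. It is even and entire in $u$, and symmetric in $(u,v)$. For $u,v\ge0$ the effect size is $\min(u,v)$. Define
$$Q_0=\frac4{(1+\varepsilon_0)^2}\sum_{k,l\text{ even}}w_kw_lP_{u_k,u_l},$$
$$Q_1=\frac4{(1+\varepsilon_0)^2}\Big\{\sum_{k,l\text{ odd}}w_kw_lP_{u_k,u_l}+\varepsilon_0\sum_lw_lP_{0,u_l}\Big\}.$$
The even and odd weights sum to $(1+\varepsilon_0)/2$ and $(1-\varepsilon_0)/2$, so both are probability mixtures. All their non-null components have effects at least $\delta$. Their null masses are $0$ and
$$\frac{4\varepsilon_0}{(1+\varepsilon_0)^2}=(8+o(1))e^{-\delta\sqrt\ell}.$$

For complex $\lambda$ we have $|e^{-\lambda}\lambda^x/x!|=e^{|\lambda|-\operatorname{Re}\lambda}\,e^{-|\lambda|}|\lambda|^x/x!$. Hence, for real $v$, $|P_{u,v}|$ is at most $e^{(\operatorname{Im}u)^2/2}$ times the law of a Poisson pair with means $|v\pm u|^2/8$ in random order.

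Apply (8) to $\Phi(u)=P_{u,u_l}(x,y)$, multiply by $w_l$ and sum over $l$. The terms in which $k$ and $l$ have different parity cancel by symmetry. We obtain, pointwise in $(x,y)$,
$$|Q_0-Q_1|\le8e^{-\tau^2/2}\,Q,\tag{9}$$
where $Q$ is a probability mixture of Poisson pairs.

*Step 3: indistinguishability.* In every component of $Q$ replace the larger mean $\lambda$ by $\lambda'$, where $\sqrt{2\lambda'}=\sqrt{2\lambda}+\delta$. The resulting mixture $Q'$ has all effects at least $\delta$. For one component $P$ and its replacement $P'$,
$$\sum_{x,y}P^2/P'=\exp\{(\lambda'-\lambda)^2/\lambda'\}\le e^{2\delta^2}.$$
By joint convexity, $\sum Q^2/Q'\le e^{2\delta^2}$. Put $Q_r^*=(1-1/\ell)Q_r+Q'/\ell$ for $r=0,1$. Then (9) gives
$$\chi^2(Q_1^*,Q_0^*)\le64\,\ell\,e^{2\delta^2-\tau^2}=o(1/m).$$

Fix $\lceil\pi_*m\rceil$ null rows. Draw the means of the remaining rows independently from the mixing distribution of $Q_r^*$. Both priors are supported on $\Theta_m(\delta,\pi_*)$, and the two laws of the data are at total variation distance $o(1)$. Since $m\Delta\to\infty$, the two values of $\pi_0$ differ by $(1+o_P(1))\Delta$.

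Couple the two experiments so that the data agree with probability $1-o(1)$. By the triangle inequality, the two Bayes risks of any estimator sum to at least $(1-o(1))\Delta$. A conservative estimator is at least the larger value of $\pi_0$ with probability $1-o(1)$, so its risk under the prior $r=0$ alone is at least $(1-o(1))\Delta$. $\square$

## 4 FDR control by adaptive BH algorithm

The standard plug-in theorems require the estimator to be non-decreasing in each $p$-value, or to ignore the values of the $p$-values that can be rejected (Blanchard and Roquain 2009, Gao and Roquain 2026). Our scores oscillate, so we rely instead on the small influence of a single row.

A small change of level can still alter the number of rejections greatly, but only at a few levels. The variable $D$ makes those levels unlikely. Masking one observation by a small perturbation is an idea from differential privacy (Dwork et al. 2006). Here the perturbation comes from the signs of the null rows, which are fair coins, as in Barber and Candès (2015).

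**Theorem 3**: Let $m\ge3$, $\alpha\in(0,1)$ and $\gamma>0$. Let $A$ be a data-dependent non-decreasing function on $[0,1)$ with the following properties.

1. $A$ depends only on the unordered pairs $\{X_i,Y_i\}$.
2. $A(t)\ge\zeta mt$ for all $t$.
3. Replacing one row multiplies each $A(t)$ by a factor in $[e^{-\gamma},e^\gamma]$.
4. With probability at least $1-1/m$, $A(t)\ge V(t)$ for all $t<1$.

Then the step-up rule based on $\Gamma(\gamma)A$ has FDR at most $\alpha$. In particular, ABH with $\hat\pi_0^U$ has FDR at most $\alpha$ for all values of the means.

**Proof of Theorem 3**: We use an inequality in the style of Benjamini and Yekutieli (2001). If non-negative variables $\xi_i$ satisfy $\sum_iP(\xi_i\le x)\le Mx$ for all $x>0$, then for $0<a\le b$,
$$\sum_iE\left[\frac{I(\xi_i\le b)}{\max(\xi_i,a)}\right]\le M\Big(1+\log\frac ba\Big).\tag{10}$$
Indeed, the fraction equals $I(\xi_i\le b)/b+\int_a^bI(\xi_i\le x)x^{-2}dx$.

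Put $\alpha_1=\alpha/C(\gamma)$. For an integer $s$, let $R_s$ be the largest $k\ge1$ such that at least $k-1$ rows satisfy $p_j<1$ and $e^{\gamma s}A(p_j)\le\alpha_1k$. It is non-increasing in $s$, lies in $[1,m+1]$, and depends only on the unordered pairs. Write $R_-=R_{D+3}$ and $R_+=R_{D-2}$.

*Step 1: resampling one row.* For $i\in\mathcal T$, redraw row $i$ from its null law given $c_i$, and mark the quantities of the new data set by primes. The new data set has the same law as the old one. Hence the FDR is the sum over $i\in\mathcal T$ of $E[I(E_i)/\max(R',1)]$, where $E_i$ is the event that row $i$ is rejected after resampling.

Since $|D'-D|\le1$, property 3 gives
$$e^{\gamma(D-2)}A\le e^{\gamma D'}A'\le e^{\gamma(D+2)}A.\tag{11}$$
Let $\xi_i=e^{-\gamma}A(p_i')/\alpha_1$ if $p_i'<1$, and $\xi_i=\infty$ otherwise. On $E_i$ we have
$$\xi_i\le R'\le R_+.$$
The first inequality uses property 3 and $D'\ge0$. The second follows by applying (11) to the other $R'-1$ rejected rows.

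For a lower bound on $R'$, choose from the original data a set $\mathcal E$ of $R_--1$ rows that satisfy the condition defining $R_-$. By (11),
$$e^{\gamma D'}A'(p_j)\le\alpha_1e^{-\gamma}R_-\qquad(j\in\mathcal E\setminus\{i\}).$$
Suppose that $E_i$ occurs and that $k$ is an integer with $e^{-\gamma}R_-\le k\le|\mathcal E\cup\{i\}|$. Then $R'\ge k$. Otherwise all rows of $\mathcal E\cup\{i\}$ would pass the $k$-th cut-off, contradicting the maximality of $R'$.

If $i\notin\mathcal E$, take $k=R_-$. If $i\in\mathcal E$ and $R_--1\ge e^{-\gamma}R_-$, take $k=R_--1$. In both cases $R'\ge e^{-\gamma}R_-$. Call the remaining rows exceptional. They exist only if $|\mathcal E|(e^\gamma-1)<1$, so there are at most $1/\gamma$ of them, and they are determined by the original data.

*Step 2: summing over the nulls.* Let $\Lambda=\sup_{0<t<1}V(t)/A(t)$. Given the original data, monotonicity of $A$ and property 2 yield
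$$\sum_{i\in\mathcal T}P(\xi_i\le x)\le\alpha_1e^\gamma\Lambda x,\qquad P(\xi_i\le x)\le\frac{\alpha_1e^\gamma x}{\zeta m}.$$
Apply (10) with $(a,b)=(e^{-\gamma}R_-,R_+)$ to the non-exceptional rows, and with $(a,b)=(1,m)$ to the exceptional ones. This gives
$$\text{FDR}\le\alpha_1e^\gamma\left\{(1+\gamma)E[\Lambda]+E\Big[\Lambda\log\frac{R_+}{R_-}\Big]+\frac{1+\ell}{\gamma\zeta m}\right\}.\tag{12}$$
Let $m_1$ be the number of null rows whose law given the total is not a point mass. The other null rows have $p$-value one, so $\Lambda\le m_1/(\zeta m)$. With property 4 this gives $E[\Lambda]\le1+1/(\zeta m)$.

*Step 3: the effect of the signs.* Condition on the unordered pairs, and let $m_2$ be the number of null rows with $X_i\ne Y_i$. Then $\#\{i:X_i>Y_i\}$ is the sum of a Binomial$(m_2,1/2)$ variable and an independent variable.

This Binomial law is unimodal, with largest atom at most $(m_2+1)^{-1/2}$. The masses of two residue classes modulo $2K$ differ by at most the total upward variation of the probability function, which equals the largest atom. Each class therefore has mass at most $1/(2K)+(m_2+1)^{-1/2}$. Each value of $D$ corresponds to at most two classes.

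By telescoping, $\sum_s\log(R_{s-2}/R_{s+3})\le5\log(m+1)$. Consequently,
$$E\Big[\log\frac{R_+}{R_-}\ \Big|\ \text{unordered pairs}\Big]\le5\log(m+1)\Big(\frac1K+\frac2{\sqrt{m_2+1}}\Big).$$
Given the totals, each of the $m_1$ rows is tied with probability at most $2/3$. Thus $m_2$ stochastically dominates Binomial$(m_1,1/3)$, and the conditional mean of $1/(m_2+1)$ is at most $3/(m_1+1)$. Jensen's inequality and $\Lambda\le m_1/(\zeta m)$ now give
$$E\Big[\Lambda\log\frac{R_+}{R_-}\Big]\le\frac{5\log(m+1)}\zeta\Big(\frac1K+\frac4{\sqrt m}\Big).$$
By (4), the right side of (12) is at most $\alpha_1C(\gamma)=\alpha$.

For ABH take $A(t)=m\tilde\pi_0t$. The scores are symmetric, $\tilde\pi_0\ge\zeta$, and one row changes $\tilde\pi_0$ by at most $2\max_jB_j/m\le\gamma\zeta$. This gives properties 1 to 3. Property 4 follows from Theorem 1 and $V(t)\le m_0t$. $\square$

Combining this with Theorem 1 gives a power statement. On $\Theta_m(\delta,\pi_*)$ with $\pi_*>0$, and with probability at least $1-2/m$, ABH rejects every hypothesis rejected by the oracle rule based on $m_0t$ at a level $\alpha\{1-O(e^{-\delta\sqrt\ell})\}$.

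### 4.1 An adaptive BHH algorithm

The true nulls need not have the same distribution of totals as the whole data set, so $V$ need not be close to $\pi_0\sum_{i\in\mathcal I}F_{c_i}$. We therefore estimate the number of true nulls at each total. Put $L=\lceil\exp(\ell^{2/3})\rceil$ and $h=2\ell^{1/3}$. For $0\le c\le L$ let
$$n_c=\#\{i\in\mathcal I:\min(c_i,L)=c\},\qquad n_{0c}=\#\{i\in\mathcal T:\min(c_i,L)=c\},$$
and let $W_c(s)=P[\min\{\text{Poisson}(s),L\}=c]$. Define a smoothed version by
$$\widetilde W_c(z^2/4)=\int_{\mathbb R}W_c(x^2/4)\,\mathsf k(z-x)\,dx,\qquad\mathsf k(z)=\frac{\sin\{(h+1)z\}\sin z}{\pi z^2}.$$
The integral is even and entire in $z$, so $\widetilde W_c$ is entire.

**Lemma 3**: For complex $\lambda,\mu$ we have $|\widetilde W_c(\lambda+\mu)|\le\sqrt{h+1}\,e^{(h+2)\rho}$. For $s\ge0$ we have $|\widetilde W_c(s)-W_c(s)|\le e^{-h^2/2}$.

**Proof of Lemma 3**: The Cauchy-Schwarz inequality and Plancherel's theorem give $\int|\mathsf k(x+iy)|\,dx\le\sqrt{h+1}\,e^{(h+2)|y|}$. Also $|\operatorname{Im}(2\sqrt{\lambda+\mu})|\le\rho$ by the triangle inequality. This proves the first bound.

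For the second, let $\Phi(z)=W_c(z^2/4)$. The bound $|W_c(s)|\le e^{|s|-\operatorname{Re}s}$ gives $|\Phi(z)|\le e^{(\operatorname{Im}z)^2/2}$. For real $z$, move the contour of $\int\Phi(z-x)\mathsf k(x)\,dx$ to $\operatorname{Im}x=-h$, and split $\sin\{(h+1)x\}$ into two exponentials. Move the part containing $e^{i(h+1)x}$ to $\operatorname{Im}x=h$. The pole at zero contributes $\Phi(z)$. Each remaining integral is bounded by
$$\frac{e^{h^2/2+h-h(h+1)}}{2\pi}\int_{\mathbb R}\frac{dx}{x^2+h^2}=\frac{e^{-h^2/2}}{2h}.\qquad\square$$

### Algorithm 2

- Take $n$, $J$ and $\delta_j$ from Algorithm 1, but use $\tau=\sqrt\ell-3\ell^{1/3}$ for every $j$. Keep the admissible triples, and keep none if $\tau\le0$. Form the corresponding $\varepsilon_j$ and $G_j$.
- Let $\psi_{jc}$ be the score of $G_j(\lambda,\mu)\widetilde W_c(\lambda+\mu)$. With $\tau_*=\tau+h+2$, Lemmas 1 to 3 give
$$|\psi_{jc}|\le B_j':=10\,\varepsilon_j\sqrt{h+1}\,(1+\tau_*^2)e^{\tau_*^2/2+\delta_j^2}.$$
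- Put $\Delta_j=3me^{-h^2/2}+(B_j'+1)\sqrt{2m\log\{n(L+1)m\}}$. Let $\hat n_c$ be $\min_j\{\sum_i\psi_{jc}(X_i,Y_i)+\Delta_j\}$, truncated to $[0,n_c]$.
- Put $\gamma=\max\{m^{-3/10},\ (L+1)(2\max_jB_j'+1)/(\zeta m)\}$ and
$$\hat V(t)=\Gamma(\gamma)\Big\{\zeta mt+\sum_{c<L}\hat n_cF_c(t)+\hat n_Lt\Big\}.$$

**Theorem 4**: For every $m\ge3$, $\alpha\in(0,1)$ and all means, the step-up rule based on $\hat V$ has FDR at most $\alpha$. For each fixed $\delta>0$, with probability at least $1-2/m$,
$$V(t)\le\hat V(t)\le V(t)+\big\{3\,\omega(\delta)+e^{-(\delta+o(1))\sqrt\ell}\big\}mt\qquad\text{for all }m^{-2}\le t<1,\tag{13}$$
where the $o(1)$ term does not depend on the means. On this event, for fixed $\alpha$ and large $m$, the procedure rejects every hypothesis rejected by the step-up rule based on the right side of (13).

**Proof of Theorem 4**: Fix $j$ and $c$, and let
$$Z_i=\psi_{jc}(X_i,Y_i)-I\{i\in\mathcal T,\ \min(c_i,L)=c\}.$$
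These variables are independent and bounded by $B_j'+1$. By Lemmas 1 and 3, $E[Z_i]$ is within $3e^{-h^2/2}$ of the non-negative number $I(i\in\mathcal F)G_j(\lambda_i,\mu_i)W_c(\lambda_i+\mu_i)$. Hoeffding's inequality and a union bound show that $\hat n_c\ge n_{0c}$ for all $c$, with probability at least $1-1/m$.

This is property 4 of Theorem 3 for $A=\hat V/\Gamma(\gamma)$. Properties 1 and 2 are immediate. Property 3 holds because one row changes each $\hat n_c$ by at most $2\max_jB_j'+1$, and $F_c(t)\le t$. The FDR claim follows.

Adding the upper Hoeffding bounds and using $\sum_cW_c=1$, we have, with probability at least $1-2/m$ and for all retained $j$,
$$\frac1m\sum_{c\le L}|\hat n_c-n_{0c}|\le3\,\omega(\delta_j)+2\varepsilon_j+\frac{2(L+1)\Delta_j}m.$$
Uniformly in $j$, $B_j'\le\sqrt m\exp\{-(1+o(1))\ell^{5/6}\}$. So the last term is $O(e^{-\ell^{2/3}})$, and $\gamma=m^{-3/10}$ for large $m$. For the largest $\delta_j\le\delta$, (7) gives $\varepsilon_j=e^{-(\delta+o(1))\sqrt\ell}$. Since $\sum_c\hat n_c\le m$, the terms $\zeta$ and $\Gamma$ add $O(m^{-1/10}\ell)\,mt$.

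It remains to bound the cost of replacing $F_c(t)$ by $t$ when $c\ge L$. Let $b_k$ and $P_k$ be the Binomial$(c,1/2)$ probabilities and their partial sums. Then
$$P_k=\sum_{r\le k+1}b_r\,\frac r{c-r+1}.$$
The indices $r<c/2-\sqrt{2c\ell}$ have total mass at most $m^{-4}$. For the other indices the fraction is at least $1-O(\sqrt{\ell/L})$. Choosing $k$ with $2P_k\le t<2P_{k+1}$, we get
$$F_c(t)=2P_k\ge\{1-O(\sqrt{\ell/L})\}(t-2m^{-4}).$$
For $t\ge m^{-2}$ this loss is absorbed in (13). Finally, $\hat V(t)\le2mt$ for large $m$, so all $p$-values below $m^{-2}$ pass the first cut-off. The inclusion of the rejection sets follows. $\square$

### 4.2 Fisher's exact test

**Corollary 1**: Suppose instead that the independent counts are $X_i\sim\text{Binomial}(N,q_{1i})$ and $Y_i\sim\text{Binomial}(N,q_{2i})$, with $N>4\ell$. Let $p_i$ come from the two-sided Fisher's exact test, and put $d_i=\sqrt{2N}\,|\sqrt{q_{1i}}-\sqrt{q_{2i}}|$. There is a modification of $\hat\pi_0^U$ for which ABH has FDR at most $\alpha$ for all success probabilities. It satisfies (5) if $N/\ell^2\to\infty$.

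**Proof of Corollary 1**: Let $N'=N-2\sqrt{N\ell}$. In each group independently, draw $M\sim\text{Poisson}(N')$ and count the successes among $\min(M,N)$ subjects chosen at random. Call the two counts $X^*$ and $Y^*$. The Poisson tail bound gives $P(M>N)\le\exp\{-(N-N')^2/(2N)\}=m^{-2}$. So $(X^*,Y^*)$ is within total variation distance $2m^{-2}$ of a Poisson pair with means $N'q_{1i}$ and $N'q_{2i}$.

Replace $\psi_j(x,y)$ by $E[\psi_j(X^*,Y^*)\mid X_i=x,Y_i=y]$. This is a known symmetric function bounded by $B_j$. Its mean is within $4B_j/m^2$ of $G_j(N'q_{1i},N'q_{2i})$, so we add $4B_j/m^2$ to $\beta_j$. The proof of Theorem 1 now applies with $\delta\sqrt{N'/N}$ in place of $\delta$. This equals $\delta-o(\ell^{-1/2})$ when $N/\ell^2\to\infty$.

Apart from independence, the proof of Theorem 3 uses only conditional super-uniformity, symmetry between the two groups, and the bound $2/3$ on the probability of a tie. For a total $2k$ with $1\le k\le N-1$, the probability of each neighbour of the tie is
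$$\frac{k(N-k)}{(k+1)(N-k+1)}\ge\frac14$$
times that of the tie. The bound therefore holds here too. $\square$

## 5 Remarks

The gain over conditional estimators comes from using the sampling model under the alternatives as well as under the nulls. Proposition 1 shows that information beyond the conditional model is necessary. Our results assume independent rows and equal exposures. They do not cover negative binomial counts with unknown dispersion.

The minimax constants are proved for the Poisson model with unrestricted means and fixed $\delta$. For Fisher's exact test only the upper bound and FDR control are claimed. Theorem 4 concerns a new adaptive form of BHH. It makes no claim about the procedure that multiplies $\sum_{i\in\mathcal I}F_{c_i}$ by a single estimate of $\pi_0$.

The FDR statements hold for every $m\ge3$, but the constants were chosen to keep the proofs short. The factor $\Gamma$ is far from one at the sizes of present data sets, so Algorithms 1 and 2 are not recommended for use as they stand. Calibrating the scores and the safety factor for moderate $m$ is left open.
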